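# LINEAR VECTOR SEMI-INFINITE OPTIMIZATION. COINCIDENCE OF THE EFFICIENT SETS FOR A FIXED OBJECTIVE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A linear vector semi-infinite problem is called nice if all its weakly efficient points are efficient. We allow any compact Hausdorff index set and any closed convex pointed ordering cone with interior points. With the objective and the left-hand side of the restrictions fixed, we give a necessary and sufficient condition for most continuous right-hand sides to yield nice problems. The exceptional right-hand sides satisfying the Slater condition form a set which is empty, or is σ-porous without being Haar null, or has interior points, and we determine which case occurs. Perturbations of the left-hand side alone are also treated. Todorov's theorem, in which the index set is finite and all the data vary, is a corollary.

**0. Introduction.** Todorov [1] proposed the coincidence of the efficient and the weakly efficient points as a vector substitute for uniqueness of the solution, and proved that it is generic when there are finitely many restrictions. His proof moves the objective. Often, however, the objective is prescribed. In one-sided approximation, for instance, the criteria and the approximating functions are fixed, and only the approximated function varies. We determine exactly when genericity survives in this situation.

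Let $T$ be a nonempty compact Hausdorff space. Let $K\subset\mathbf R^l$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. A problem is a point
$$\sigma=(B,b,P)\in\Theta=C(T)^N\times C(T)\times\mathbf R^{Nl},$$
where $P$ is a matrix with rows $p_1,\dots,p_l\in\mathbf R^N$. Its feasible set is
$$Z(\sigma)=Z(B,b)=\{x\in\mathbf R^N:\langle B(t),x\rangle\le b(t)\ \text{ for all } t\in T\}.$$
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for sup norms, and $O_\rho(b)$ for the open ball with centre $b$ and radius $\rho$. The *Slater condition* means that some $x$ satisfies all the restrictions strictly. The problems satisfying it form an open set.

**Definition 0.1.** *A point $y\in Z(\sigma)$ is efficient if no $x\in Z(\sigma)$ has $P(y-x)\in K\setminus\{0\}$, and weakly efficient if no $x\in Z(\sigma)$ has $P(y-x)\in\operatorname{int}K$. The problem is nice if every weakly efficient point is efficient.*

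**Definition 0.2.** *A subset $A$ of a Banach space is porous if there is $c>0$ such that, for all $a\in A$ and $\rho>0$, the ball $O_\rho(a)$ contains a ball of radius $c\rho$ disjoint from $A$. A countable union of porous sets is σ-porous. The set $A$ is Haar null if it lies in a Borel set all of whose translates are null for some Radon probability measure.*

Every σ-porous set is of the first Baire category. A set containing a translate of every compact set is not Haar null (see [2, 3]).

Theorem 2.7 of [1] says that, for finite $T$ and $K=\mathbf R^l_+$, the problems which are not nice form a first category subset of $\Theta$. Continuity of the efficient sets was studied further in [4]. For $K=\mathbf R^l_+$, the finiteness of $T$ can be removed by known convex geometry, provided that $P$ may move. Indeed, a failure of niceness produces a boundary segment lying in a supporting flat parallel to the common kernel of some of the $p_j$. The theorems of Ewald, Larman and Rogers [5] and Zalgaller [6] exclude this for almost every $P$; see [7] for a refinement of [5]. The generic results of [8] and [9] vary the objective and the scalarizing weights, respectively. These results do not decide the question for a prescribed $P$.

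The closest models for our theorem are scalar. Garkavi [10] characterized the finite dimensional subspaces of $C(T)$ from which most functions have a unique best approximation. Uniqueness conditions of Haar type for semi-infinite programs can be found in [11]. We also borrow two techniques: perturbation by peak functions, as in the porosity theorem of Deville and Revalski [12], and the successive shrinking of open sets used by Mycielski [13].

In Section 1 we attach to $(B,P)$ a set $D$ of degenerate tuples of indices. The main result, Theorem 2.5, says that the right-hand sides $b$ giving problems which are not nice form a σ-porous set if $\operatorname{int}D=\emptyset$, and contain a ball otherwise. Section 3 makes this condition explicit for $K=\mathbf R^l_+$. For this cone and bounded feasible sets, the condition even yields an open dense set of good right-hand sides. In Section 4 only $B$ varies, and the theorem of [1] is recovered for all $T$ and $K$.

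**1. Degenerate tuples of restrictions.** An index $t$ is *active* at $y\in Z(\sigma)$ if $\langle B(t),y\rangle=b(t)$. A tuple of indices is active if all its entries are. The empty tuple is allowed, and $T^0$ is a one-point space. We begin with the standard optimality condition (cf. [14]).

**Lemma 1.1.** *Let $\sigma$ satisfy the Slater condition. A point $y\in Z(\sigma)$ is weakly efficient if and only if*
$$\sum_{i=1}^k\lambda_iB(t_i)+P^\top\alpha=0$$
*for some $\alpha\in K^*\setminus\{0\}$, some $k\ge0$, some $\lambda_i>0$, and some indices $t_i$ active at $y$ with linearly independent $B(t_i)$.*

P r o o f. By separation, $y$ is weakly efficient if and only if it minimizes $\langle P^\top\alpha,\cdot\rangle$ over $Z(\sigma)$ for some $\alpha\in K^*\setminus\{0\}$. The displayed relation clearly implies this.

Conversely, let $y$ be such a minimizer and let $x_0$ be a Slater point. The vectors $B(t)$ with $t$ active at $y$ form a compact set on which $\langle\cdot,x_0-y\rangle<0$. Hence the convex cone they generate is closed. If this cone missed $-P^\top\alpha$, there would be $z$ with $\langle P^\top\alpha,z\rangle<0$ and $\langle B(t),z\rangle\le0$ for all active $t$. For small $\varepsilon>0$, the vector $z+\varepsilon(x_0-y)$ would be a feasible direction of descent, which is impossible. Carathéodory's theorem for cones finishes the proof. □

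**Definition 1.2.** *Let $0\le k\le N-1$. The set $\Gamma_k(P)$ consists of the linearly independent tuples $(v_1,\dots,v_k)$ in $\mathbf R^N$ for which there are $\lambda_i>0$, $\alpha\in K^*\setminus\{0\}$ and $d\in\mathbf R^N$ with*
$$\sum_{i=1}^k\lambda_iv_i+P^\top\alpha=0,\qquad \langle v_i,d\rangle=0\ \ (i=1,\dots,k),\qquad Pd\in K\setminus\{0\}.\tag{1}$$
*Put*
$$D_k=\{(t_1,\dots,t_k)\in T^k:(B(t_1),\dots,B(t_k))\in\Gamma_k(P)\}.$$
*The set of degenerate tuples is $D=\bigcup_kD_k$, regarded as a subset of the topological sum of $T^0,\dots,T^{N-1}$.*

The set $D$ does not depend on $b$. We call $P$ *degenerate* if $D_0\ne\emptyset$. By separation, this means that $P(\mathbf R^N)$ meets $K\setminus\{0\}$ but not $\operatorname{int}K$. In that case every feasible point is weakly efficient and no interior point of $Z(\sigma)$ is efficient, so no problem satisfying the Slater condition is nice.

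Let $\Gamma_{k,n}(P)$ consist of the tuples such that
$$|v_i|\le n,\qquad \Big|\sum_i c_iv_i\Big|\ge |c|/n\quad\text{for all }c\in\mathbf R^k,$$
and (1) has a solution with $|\alpha|=|Pd|=1$, $|d|\le n$ and $1/n\le\lambda_i\le n$. These sets are compact and increase with $n$ to $\Gamma_k(P)$. The relation $v\in\Gamma_{k,n}(P)$ is closed in $(v,P)$. The corresponding closed subsets of $T^k$ are denoted by $D_{k,n}$.

**Lemma 1.3.** *Let $\sigma$ satisfy the Slater condition. Then $\sigma$ is not nice if and only if there are a tuple $(t_i)\in D$, a vector $d$ satisfying* (1) *with $v_i=B(t_i)$, and a point $y$, such that $y,y-d\in Z(\sigma)$ and the tuple is active at $y$. The tuple is then active on the whole segment $[y-d,y]$.*

P r o o f. If such objects exist, $y$ is weakly efficient by Lemma 1.1, and the point $y-d$ shows that it is not efficient.

Conversely, let $y$ be weakly efficient, $y-d\in Z(\sigma)$ and $Pd\in K\setminus\{0\}$. Multiplying the relation of Lemma 1.1 by $d$ gives
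$$\sum_i\lambda_i\langle B(t_i),d\rangle+\langle\alpha,Pd\rangle=0.$$
All terms are nonnegative, because $t_i$ is active at $y$ and $y-d$ is feasible. Hence all of them vanish. This gives (1), the bound $k\le N-1$ and the last assertion. □

The next observation allows us to treat cones which are not polyhedral. The direction $d$ may change from one degenerate tuple to another, but on a product of degenerate tuples it satisfies a one-sided inequality.

**Lemma 1.4.** *Let $A_1\times\dots\times A_k\subset\Gamma_k(P)$, and let $d$ satisfy* (1) *for some tuple $(v_i)$ of this product. Then $\langle v,d\rangle\le0$ for all $v\in A_1\cup\dots\cup A_k$. In particular, $\Gamma_k(P)$ has empty interior in $(\mathbf R^N)^k$ when $k\ge1$.*

P r o o f. Let $v\in A_i$. Replace $v_i$ by $v$, and let $\lambda',\alpha'$ be multipliers in (1) for the new tuple. Multiplication by the original vector $d$ yields
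$$\lambda_i'\langle v,d\rangle=-\langle\alpha',Pd\rangle\le0.$$
Since $d\ne0$ and $\langle v_1,d\rangle=0$, the set $A_1$ cannot be a neighbourhood of $v_1$. □

**Lemma 1.5.** *Let $G_1,\dots,G_m$ be nonempty open subsets of a topological space $X$, and let $A\subset X^k$ be closed and nowhere dense. There are nonempty open sets $V_a\subset G_a$ such that $V_{a_1}\times\dots\times V_{a_k}$ misses $A$ whenever $a_1,\dots,a_k$ are distinct.*

P r o o f. Go through the finitely many sequences of distinct indices. For each one, the product of the current sets contains a nonempty open box missing $A$. Replace these $k$ sets by the sides of that box. Later shrinking preserves what has been achieved. □

**2. Perturbations of the right-hand side.** In this section and the next, $B$ and $P$ are fixed. Put
$$\mathcal N=\{b\in C(T):(B,b,P)\text{ satisfies the Slater condition and is not nice}\}.$$
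Problems with empty feasible set are nice. The functions $b$ for which $Z(B,b)\neq\emptyset$ but the Slater condition fails form a porous set, because
$$Z(B,b)\ne\emptyset\quad\Longrightarrow\quad\text{the Slater condition holds throughout }O_{\rho/2}(b+\rho/2).\tag{2}$$
Thus it is enough to study $\mathcal N$. We first show that the active indices can be confined to prescribed small sets, throughout a ball whose radius does not depend on those sets.

**Lemma 2.1.** *Let $b\in C(T)$ and $\rho,R>0$. Let nonempty open sets $G_1,\dots,G_m$ cover $T$ and satisfy*
$$R|B(t)-B(s)|+|b(t)-b(s)|\le\rho/4\qquad(s,t\in G_a,\ a=1,\dots,m).$$
*Let $V_a\subset G_a$ be nonempty and open, and put $V=\bigcup_aV_a$. Then $O_\rho(b)$ contains a ball of radius $\rho/4$ in which every $b''$ has the following property: each index active at a point $y\in Z(B,b'')$ with $|y|\le R$ belongs to $V$.*

Such covers exist by compactness.

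P r o o f. Choose $s_a\in V_a$ and a continuous $\varphi:T\to[-1,1]$ equal to $-1$ at all the $s_a$ and to $1$ outside $V$. Put $b'=b+\rho\varphi/2$. Let $b''\in O_{\rho/4}(b')$, $y\in Z(B,b'')$, $|y|\le R$ and $t\in G_a\setminus V$. Then
$$\begin{aligned}
\langle B(t),y\rangle-b''(t)&<\langle B(t),y\rangle-b(t)-\rho/4\\
&\le\langle B(s_a),y\rangle-b(s_a)\\
&<\langle B(s_a),y\rangle-b''(s_a)\le0 .
\end{aligned}$$
So $t$ is not active at $y$. □

**Proposition 2.2.** *Let $A\subset D_{k,n}$ be closed and nowhere dense in $T^k$, and let $R>0$. Let $M(A,R)$ be the set of all $b$ for which some tuple of $A$ is active at some $y\in Z(B,b)$ with $|y|\le R$. Then $M(A,R)$ is porous.*

P r o o f. For $k=0$ the set $A$ is empty, so let $k\geq1$. Given $b$ and $\rho$, take a cover as in Lemma 2.1 such that also $\operatorname{diam}B(G_a)<1/n$. Choose $V_a$ by Lemma 1.5.

Distinct entries of a tuple in $D_{k,n}$ have $B$-values at distance at least $\sqrt2/n$, so they cannot lie in the same $V_a$. It follows that no tuple of $A$ has all its entries in $V$. The ball given by Lemma 2.1 therefore misses $M(A,R)$. □

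Interior points of $D$ have the opposite effect.

**Proposition 2.3.** *For every $n$ there is $c_n>0$, depending only on $n$, $N$ and $\|B\|$, with the following property. If a tuple $(t_i)\in D_{k,n}\cap\operatorname{int}D_k$ is active at a point $y\in Z(B,b)$, then every ball $O_\rho(b)$ contains a ball of radius $c_n\rho$ lying in $\mathcal N$.*

P r o o f. Put $\kappa=n\sqrt N$ and $c_n=(4+8\kappa\|B\|)^{-1}$. If $k=0$, then $P$ is degenerate and (2) applies. Let $k\ge1$.

By the definition of $\Gamma_{k,n}$, there is a linear map $W:\mathbf R^k\to\mathbf R^N$ with
$$\langle B(t_i),Wz\rangle=z_i,\qquad |Wz|\le\kappa\|z\|.$$
Choose compact neighbourhoods $C_i$ of $t_i$ such that $C_1\times\dots\times C_k\subset D_k$ and $|B(s)-B(t_i)|\le1/(2\kappa)$ for $s\in C_i$. Put $C=\bigcup_iC_i$. Take a continuous $\varphi:T\to[0,1]$ which vanishes at the $t_i$ and equals $1$ outside $C$. Set $b'=b+\rho\varphi/2$ and $\eta=c_n\rho$. Then $O_\eta(b')\subset O_\rho(b)$. We show that each $b''\in O_\eta(b')$ belongs to $\mathcal N$.

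Define $g:\mathbf R^k\to\mathbf R^k$ by
$$g_i(z)=\max_{s\in C_i}\big(\langle B(s),y+Wz\rangle-b''(s)\big).$$
We have $\langle B,y\rangle\le b'$, with equality at each $t_i$, so $\|g(0)\|\le\eta$. Moreover,
$$g_i(z)-z_i=\max_{s\in C_i}\big(\langle B(s)-B(t_i),Wz\rangle+\langle B(s),y\rangle-b''(s)\big).$$
Hence $z\mapsto z-g(z)$ is a contraction with constant $1/2$ in the sup norm. Its fixed point satisfies $g(z)=0$ and $\|z\|\le2\eta$. Put $y''=y+Wz$. For $s\notin C$,
$$\langle B(s),y''\rangle-b''(s)\le-\rho/2+\eta+2\kappa\|B\|\eta=-\rho/4.\tag{3}$$
Together with $g(z)=0$, this shows that $y''\in Z(B,b'')$ and that each $C_i$ contains an index $s_i$ active at $y''$.

The vector $e=W(1,\dots,1)$ satisfies $\langle B(s),e\rangle\ge1/2$ on $C$. By (3), $y''-\varepsilon e$ is a Slater point for small $\varepsilon>0$.

Finally, $(s_i)\in D_k$. Let $d$ be a corresponding vector in (1). Lemma 1.4, applied to the sets $B(C_i)$, gives $\langle B(s),d\rangle\le0$ on $C$. By (3), the point $y''+\varepsilon d$ is feasible for small $\varepsilon>0$, and the $s_i$ are active there. Lemma 1.3, applied to this point and the vector $\varepsilon d$, shows that $b''\in\mathcal N$. □

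From the point of view of measure, even one degenerate tuple cannot be neglected.

**Proposition 2.4.** *If $D\ne\emptyset$, then $\mathcal N$ contains a translate of every compact set $\mathcal C\subset C(T)$.*

P r o o f. We may assume $\mathcal C\neq\emptyset$. Take $(t_i)\in D_k$, a corresponding vector $d$, and a linear map $W$ with $\langle B(t_i),Wz\rangle=z_i$. For $f\in\mathcal C$ put $y_f=W(f(t_1),\dots,f(t_k))$, and let $e=W(1,\dots,1)$. If $k=0$, these vectors are zero. Define
$$b_0(s)=\max_{f\in\mathcal C}\Big(\max\big\{\langle B(s),y_f\rangle,\ \langle B(s),y_f-d\rangle,\ \langle B(s),y_f-e\rangle+1\big\}-f(s)\Big).$$
The outer maximum is taken over a compact set and its argument is jointly continuous in $(s,f)$, so $b_0\in C(T)$. At $s=t_i$ all three inner expressions equal $f(t_i)$, whence $b_0(t_i)=0$.

For the right-hand side $b_0+f$, the points $y_f$ and $y_f-d$ are feasible, the tuple is active at $y_f$, and $y_f-e$ is a Slater point. By Lemma 1.3, $b_0+f\in\mathcal N$. □

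We can now prove the main theorem.

**Theorem 2.5.** *Let $T$ be a compact Hausdorff space, let $K$ be a closed convex pointed cone with nonempty interior, and fix any $B$ and $P$. Then $\mathcal N\setminus\operatorname{int}\mathcal N$ is σ-porous, and the following alternatives hold.*

(i) *If $D=\emptyset$, then $\mathcal N=\emptyset$.*

(ii) *If $D\neq\emptyset$ and $\operatorname{int}D=\emptyset$, then $\mathcal N$ is σ-porous. It nevertheless contains a translate of every compact subset of $C(T)$, and so is not Haar null.*

(iii) *If $\operatorname{int}D\ne\emptyset$, then $\mathcal N$ contains a ball.*

*Consequently, $\operatorname{int}D=\emptyset$ is equivalent to each of the following properties of the set of all $b\in C(T)$ for which $(B,b,P)$ is nice: it is dense; it is residual; its complement is σ-porous.*

P r o o f. The sets $A_{k,n}=D_{k,n}\setminus\operatorname{int}D_k$ are closed and nowhere dense in $T^k$. Let $M_n$ be the set of all $b\notin\operatorname{int}\mathcal N$ for which some tuple of some $D_{k,n}\cap\operatorname{int}D_k$ is active at a feasible point. Lemma 1.3 gives
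$$\mathcal N\setminus\operatorname{int}\mathcal N\subset\bigcup_{k}\bigcup_{n,R\in\mathbf N}M(A_{k,n},R)\ \cup\ \bigcup_nM_n .$$
The sets $M(A_{k,n},R)$ are porous by Proposition 2.2. The sets $M_n$ are porous because the balls of Proposition 2.3 lie in $\operatorname{int}\mathcal N$. This proves the first assertion.

Statement (i) follows from Lemma 1.3. If $\operatorname{int}D=\emptyset$, the same lemma shows that the sets $M(A_{k,n},R)$ cover all of $\mathcal N$. Together with Proposition 2.4, this proves (ii). For (iii), apply Proposition 2.3 with $b=0$ and $y=0$, where every index is active.

The equivalences follow from (i)–(iii), (2) and Baire's theorem. □

For finite $T$ we have $D=\operatorname{int}D$. Thus case (ii) occurs only with infinitely many restrictions.

**3. The usual ordering.** Here $K=\mathbf R^l_+$, except in Example 3.6. We write $\operatorname{cone}A$ for the set of nonnegative combinations of elements of $A$, with $\operatorname{cone}\emptyset=\{0\}$.

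**Lemma 3.1.** *Let $O\subset T^m$ be nonempty and open. Suppose that for every $(s_a)\in O$ there are $\alpha\in\mathbf R^l_+\setminus\{0\}$ and $d$ with*
$$-P^\top\alpha\in\operatorname{cone}\{B(s_a):1\le a\le m,\ \langle B(s_a),d\rangle=0\},\qquad Pd\in\mathbf R^l_+\setminus\{0\}.$$
*Then $\operatorname{int}D\ne\emptyset$.*

P r o o f. By Carathéodory's theorem, each tuple in $O$ has a subtuple in $D$. Hence $O$ is covered by the countably many closed sets
$$\{s\in T^m:(s_a)_{a\in J}\in D_{|J|,n}\},\qquad J\subset\{1,\dots,m\},\quad |J|<N,\quad n\in\mathbf N.$$
Since $T^m$ is a Baire space, one of these sets has an interior point. Coordinate projections are open maps, so $D_{|J|}$ has one too. □

**Theorem 3.2.** *Let $K=\mathbf R^l_+$. Then $\operatorname{int}D\ne\emptyset$ if and only if there is a linear subspace $H\subset\mathbf R^N$ such that*

(a) *$H$ contains at least one $p_j$;*

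(b) $H=\operatorname{cone}\big(\{p_j:p_j\in H\}\cup\{B(t):t\in\operatorname{int}B^{-1}(H)\}\big)$;

(c) *some $d$ orthogonal to $H$ has $Pd\in\mathbf R^l_+\setminus\{0\}$.*

P r o o f. Let $H$ satisfy (a)–(c). There are $t_1,\dots,t_m\in\operatorname{int}B^{-1}(H)$, with $m\ge0$, such that the $B(t_a)$ and the $p_j\in H$ generate $H$ as a cone. This property is preserved under small perturbations of the generators within $H$. It therefore holds for all $(s_a)$ in a neighbourhood of $(t_a)$. Take $p_{j_0}\in H$ and represent $-p_{j_0}$ by the perturbed generators. This gives $\alpha\ge0$ with $\alpha_{j_0}\ge1$ and $-P^\top\alpha\in\operatorname{cone}\{B(s_a)\}$. Lemma 3.1 applies with the vector $d$ from (c).

Conversely, let $\operatorname{int}D_k\neq\emptyset$. For nonempty $I\subset\{1,\dots,l\}$, consider the tuples of $D_k$ for which (1) has a solution with $\{j:\alpha_j>0\}=I$. They form an $F_\sigma$ set, as one sees by adding the bounds $\alpha_j\ge1/n$, $j\in I$, to the definition of $D_{k,n}$. These finitely many sets cover $D_k$. By Baire's theorem, one of them contains a nonempty open box $U_1\times\dots\times U_k$.

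Fix $(t_i)$ in this box and a solution of (1) with support $I$. Put
$$H=\operatorname{span}\big(\{B(t_i):1\le i\le k\}\cup\{p_j:j\in I\}\big).$$
Condition (a) is clear. Relation (1) implies $\langle\alpha,Pd\rangle=0$, so $d$ is orthogonal to $p_j$ for $j\in I$. This gives (c).

If $t_i$ is replaced by $s\in U_i$, relation (1) for the new tuple expresses $B(s)$ through the remaining generators of $H$. Thus $B(U_i)\subset H$, and $t_i\in\operatorname{int}B^{-1}(H)$. Finally, the generators satisfy a linear dependence with all coefficients positive. Their conical hull therefore equals their span, and (b) follows. □

**Corollary 3.3.** *Let $K=\mathbf R^l_+$, and suppose that no function $\langle B(\cdot),d\rangle$ with $d\ne0$ vanishes on a nonempty open subset of $T$. Then, for every nondegenerate $P$, the problem $(B,b,P)$ is nice for all $b$ outside a σ-porous set.*

P r o o f. A subspace $H$ as in Theorem 3.2 is proper, so $\operatorname{int}B^{-1}(H)=\emptyset$. Conditions (a) and (b) then give $\alpha\in\mathbf R^l_+\setminus\{0\}$ with $P^\top\alpha=0$. By (c), $P$ is degenerate. Hence no such $H$ exists, and Theorem 2.5 applies. □

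The hypothesis on $B$ holds for every linearly independent system of real analytic functions on a compact interval of positive length. In particular, it holds for algebraic and trigonometric polynomials.

For bounded feasible sets we obtain more. We shall use a basic fact about oriented matroids [15, Chapter 3]. Suppose that all corresponding minors of two real matrices of the same size have the same signs in $\{-,0,+\}$. Then their columns have the same sign patterns of linear dependences, and the same sign patterns of values of linear functionals.

**Theorem 3.4.** *Let $K=\mathbf R^l_+$, and suppose that the feasible sets are bounded, that is, $Z(B,0)=\{0\}$. If $\operatorname{int}D=\emptyset$, then $\mathcal N$ is porous, and the right-hand sides giving nice problems contain an open dense subset of $C(T)$.*

P r o o f. There is $\gamma>0$ with $\max_t\langle B(t),x\rangle\ge\gamma|x|$ for all $x$. Given $b$ and $\rho$, put $R=(\|b\|+\rho)/\gamma$. For $b''\in O_\rho(b)$, all points of $Z(B,b'')$ have norm at most $R$. Take a cover $G_1,\dots,G_m$ as in Lemma 2.1. By that lemma and Lemma 1.3, it suffices to find nonempty open sets $V_a\subset G_a$ whose union contains no tuple of $D$.

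Consider all minors of the matrix with columns $v_1,\dots,v_m,p_1,\dots,p_l$. We shrink the sets $G_a$ successively, once for each minor, so that every minor has a constant sign on $\prod_aB(V_a)$. Indeed, a minor either vanishes on the whole current product, or is nonzero with constant sign on a smaller open box. Each minor is affine in each $v_a$ separately. Its sign is therefore constant on $\prod_a\operatorname{conv}B(V_a)$ as well.

Suppose that a tuple of $D$ has all its entries in $\bigcup_aV_a$. Assign each entry to a set $V_a$ containing it, and collect the corresponding terms in (1). We obtain
$$\sum_{a\in J}\mu_av_a+P^\top\alpha=0,\qquad \langle v_a,d\rangle=0\ \ (a\in J),$$
where $\mu_a>0$, $v_a\in\operatorname{conv}B(V_a)$, and $\alpha,Pd\in\mathbf R^l_+\setminus\{0\}$. For $a\notin J$, choose any $v_a\in B(V_a)$.

For every $(s_a)\in\prod_aV_a$, the configuration $B(s_1),\dots,B(s_m),p_1,\dots,p_l$ has the same signs of minors as $v_1,\dots,v_m,p_1,\dots,p_l$. It therefore admits a dependence and a functional with the same sign patterns as above. Lemma 3.1 gives $\operatorname{int}D\ne\emptyset$, a contradiction.

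Thus $\mathcal N$ is porous. The last assertion follows from (2), since porous sets are nowhere dense. □

**Example 3.5.** Boundedness cannot be omitted from Theorem 3.4. Let $T=[0,1]$, $B(t)=(1,t)$, $p_1=-B(0)$ and $p_2=-B(1)$. Then $D=\{0,1\}\subset T^1$, so case (ii) of Theorem 2.5 holds. The Slater condition is satisfied for every $b$. If $b$ has Lipschitz constant $L$, Lemma 1.3 applies with $t_1=0$, $y=(b(0),-L-1)$ and $d=(0,-1)$. Hence the σ-porous set $\mathcal N$ contains all Lipschitz functions and is dense in $C[0,1]$.

**Example 3.6.** Corollary 3.3 does not extend to all ordering cones. Let
$$K=\{z\in\mathbf R^3:z_3\ge(z_1^2+z_2^2)^{1/2}\},\qquad B(t)=-(\cos t,\sin t,1),\quad t\in T=[0,2\pi],$$
and let $P$ be the identity. Every $t$ belongs to $D_1$, with $\alpha=-B(t)$ and $d=(-\cos t,-\sin t,1)$. Thus $\mathcal N$ contains a ball, although $P$ is nondegenerate and the components of $B$ are analytic and linearly independent.

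**4. Perturbations of the left-hand side.** We return to an arbitrary cone $K$. Let $w$ be one of the $2N$ signed coordinate vectors, and put
$$Y_{w,n}=\{y\in\mathbf R^N:|y|\le n,\ \langle w,y\rangle\ge1/n\}.$$
For $1\le k\le N-1$, let $Q_{k,n,w}$ be the set of $\sigma\in\Theta$ for which some tuple with $B$-values in $\Gamma_{k,n}(P)$ is active at a point of $Z(\sigma)\cap Y_{w,n}$. This set is closed, being the projection of a closed set along the compact factor $T^k\times Y_{w,n}$.

**Lemma 4.1.** *For every $b$ and $P$, the set $\{B:(B,b,P)\in Q_{k,n,w}\}$ has empty interior in $C(T)^N$.*

P r o o f. Fix $B$ and $\rho>0$. Choose a finite set $S\subset T$ such that every $t\in T$ has some $s\in S$ with
$$n|B(t)-B(s)|+|b(t)-b(s)|<\rho/(2n).$$
Put $\eta=\rho/(4n^2)$. By Lemma 1.4, the compact set $\Gamma_{k,n}(P)$ is nowhere dense, and its tuples have no repeated entries. Lemma 1.5 therefore gives vectors $v_s$, $s\in S$, such that $|v_s-B(s)-\rho w|<\eta$ and no $k$-tuple formed from them lies in $\Gamma_{k,n}(P)$. For some $\delta>0$, the same is true of all $k$-tuples formed from points of $\bigcup_sO_\delta(v_s)$.

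Using peak functions with disjoint supports, choose $B_1\in C(T)^N$ with $\|B_1-B\|\le\eta$ and $B_1(s)=v_s-\rho w$ for $s\in S$. Put
$$\omega(t,s)=n|B_1(t)-B_1(s)|+|b(t)-b(s)|.$$
Every $t$ has some $s\in S$ with $\omega(t,s)<\rho/n$. Let $V_s=\{t:\omega(t,s)<\delta/(2n)\}$. Take a continuous $\varphi:T\to[0,1]$ equal to $1$ on $S$ and to $0$ outside $\bigcup_sV_s$. Set $B'=B_1+\rho\varphi w$, so that $\|B'-B\|\le2\rho$.

Let $t$ be active at $y\in Z(B',b)\cap Y_{w,n}$. Comparing the restrictions at $t$ and at any $s\in S$ gives
$$\rho(1-\varphi(t))/n\le\rho(1-\varphi(t))\langle w,y\rangle\le\omega(t,s).$$
Choosing $s$ with $\omega(t,s)<\rho/n$, we see that $\varphi(t)>0$. Hence $t\in V_s$ for some, possibly different, $s\in S$. For this $s$ the same inequality gives $\rho(1-\varphi(t))<\delta/2$, and so
$$|B'(t)-v_s|\le|B_1(t)-B_1(s)|+\rho(1-\varphi(t))<\delta.$$
By the choice of $\delta$, we have $(B',b,P)\notin Q_{k,n,w}$. □

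**Theorem 4.2.** *Let $T$ and $K$ be as in Theorem 2.5, and fix any $b$ and $P$. The set of $B\in C(T)^N$ for which $(B,b,P)$ is not nice is of the first Baire category if and only if $P$ is nondegenerate.*

P r o o f. The maps $B$ satisfying the Slater condition form an open set, which contains all constant maps of sufficiently large norm. If $P$ is degenerate, none of them gives a nice problem.

Let $P$ be nondegenerate. A problem which is not nice has a feasible point $y\ne0$. For each $\rho>0$, this is a Slater point for $(B-\rho y,b)$. Hence the maps $B$ for which both niceness and the Slater condition fail lie in the boundary of an open set, which is nowhere dense.

If the Slater condition holds and niceness fails, Lemma 1.3 gives a degenerate tuple with $k\ge1$ which is active on a segment of positive length. This segment contains a nonzero point, so the problem belongs to some $Q_{k,n,w}$. The corresponding sets of maps $B$ are countably many, closed, and nowhere dense by Lemma 4.1. □

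**Corollary 4.3.** *For all $T$ and $K$ as in Theorem 2.5, the problems which are not nice form a first category subset of $\Theta$.*

P r o o f. If $P$ is degenerate, take $d$ with $Pd\in K\setminus\{0\}$ and take $z\in\operatorname{int}K$. For $\rho>0$, the matrix $P+\rho zd^\top$ maps $d$ into $\operatorname{int}K$. Thus the degenerate matrices lie in the boundary of the open set $\{P:P(\mathbf R^N)\cap\operatorname{int}K\ne\emptyset\}$, and form a nowhere dense set.

By (2), the consistent problems violating the Slater condition are nowhere dense in $\Theta$. As in the preceding proof, every other problem which is not nice belongs to some $Q_{k,n,w}$. These sets are closed and have empty interior by Lemma 4.1. □

For finite $T$ and $K=\mathbf R^l_+$, this is Theorem 2.7 of [1].
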